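# Optimal Hölder Stability for Semivectorial Bilevel Programs under Almost Every Tikhonov Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Tang, Huang and Yang derived the lower semicontinuity of the weakly efficient solution mapping of a multiobjective program from a gap assumption. We consider $p$ continuous objectives on a compact subset of $\mathbb R^n$ and add the same term $c|y|^2+\langle v,y\rangle$ to each of them. For almost every $(c,v)$ the gap assumption can be dropped and the conclusion becomes quantitative. A change of size $\epsilon$ in the objectives and the feasible set moves the whole (weakly) efficient set by at most $\epsilon^{1/\min\{n+2,\,2p\}}$, up to a logarithmic factor. If the lower-level data are Lipschitz in the $m$ variables of a leader with a compact feasible set, the inducible region of the bilevel program satisfies the same estimate with exponent $1/\gamma$, where
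$$\gamma=\min\{m+n+2,\ m+p+1+n/2,\ 2m+2p\}.$$
For all $m$, $n$ and $p\ge2$ both exponents are optimal, even among all bounded random $C^2$ terms common to the objectives. Stability of the leader's value and solutions follows.

## 1. Introduction

In a semivectorial bilevel program the leader minimizes a scalar function, and the follower replies with an efficient or weakly efficient solution of a multiobjective program. Penalty methods, optimality conditions and existence theorems for this model can be found in [4, 6, 7]. Its stability depends on the lower semicontinuity of the follower's solution mapping, which may fail.

Li, Tang, Huang and Yang [12, Theorems 3.5 and 3.6] proved this lower semicontinuity under a gap assumption related to that of Zhao [22] for scalar programs; see also [11]. By imposing such conditions at every decision of the leader, they obtained continuity of the value functions and closedness of the upper-level solution mapping. They left the lower semicontinuity of the latter open.

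Other results are of three kinds.

- Yu [21] showed that the weakly efficient set is stable for most problems in the sense of Baire category; see also [13, 20]. These results give no rate.
- Hölder estimates are known under additional hypotheses such as sharpness or strong pseudomonotonicity [1, 2, 9]. On unbounded sets, lower semicontinuity under linear perturbations is proved in [18] when the solution is unique.
- For smooth scalar programs, generic regularity goes back to [19]. Bressan and Jiang [5] proved generic stability of smooth Stackelberg games with a one-dimensional leader. Jiang, He, Hong and Zhang [10] showed that, after a random perturbation, the usual lower-level regularity conditions hold at almost every decision of the leader, but in general not at every one.

We determine the best Hölder exponent that holds after almost every Tikhonov perturbation. Feasible sets are compact and objectives are continuous. No convexity, differentiability or growth condition is imposed.

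1. For the lower-level problem the exponent is $1/\min\{n+2,2p\}$, up to a logarithm (Theorem 3.4). It is therefore at least $1/(2p)$ in every dimension. With Lipschitz dependence on the parameter, we also bound the dimension of the set of parameters at which a given exponent fails (Theorem 3.6).
2. For lower-level data that are Lipschitz in the leader's variable, the inducible region has exponent $1/\gamma$, up to a logarithm (Theorem 4.1). The follower's solution mapping need not be lower semicontinuous in that variable.
3. For $p\ge2$ both exponents are optimal (Theorem 5.1).

These are statements about almost every perturbation. For an individual problem the gap assumption cannot be removed (Remark 1).

Two known ideas enter the upper bounds. The first is to estimate the probability of a near tie by moving one random coefficient, as in the isolation lemma [17] and in smoothed analysis [3, 16]. The second is Minty's change of variables for monotone relations [15], which we apply to Chebyshev scalarizations.

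Section 2 fixes the notation. Section 3 treats the lower-level problem and Section 4 the bilevel problem. Section 5 proves that the exponents are optimal.

## 2. Preliminaries

We use the Euclidean norm on $\mathbb R^m$ and $\mathbb R^n$, the maximum norm on $\mathbb R^p$, and the maximum of the norms on products. Let $\mathbf 1=(1,\dots,1)\in\mathbb R^p$. We write $\operatorname{ex}(S,S')=\sup_{s\in S}\operatorname{dist}(s,S')$ for the excess, $d_H$ for the Hausdorff distance, and $\operatorname{meas}$ for Lebesgue outer measure.

### 2.1. Perturbed multiobjective programs

Consider
$$\min_y\ f(x,y)=(f_1(x,y),\dots,f_p(x,y))\quad\text{s.t.}\quad y\in K(x),\tag{1}$$
where $K(x)\subset\mathbb R^n$ is nonempty and compact and $f(x,\cdot)$ is continuous. Its efficient and weakly efficient sets are $E(x)$ and $WE(x)$. For $\omega=(c,v)\in\mathbb R^{1+n}$ put
$$q_\omega(y)=c|y|^2+\langle v,y\rangle .$$
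A superscript $\omega$ means that $f$ is replaced by $f+q_\omega\mathbf 1$.

We identify problem (1) with the compact set
$$G(x)=\{(y,f(x,y)):y\in K(x)\},$$
and measure changes of the data by the Hausdorff distance between these sets. The mapping $G$ is Lipschitz if $K$ and $f$ are. It is also Lipschitz if $K$ is constant and $f$ is Lipschitz in $x$ uniformly in $y$.

Fix $R\ge1$, and let $\mathcal G$ be the family of nonempty compact subsets of $\{|y|\le R\}\times[-R,R]^p$. Each $G\in\mathcal G$ is regarded as a problem in which the point $g=(y,z)$ has perturbed objective vector $z+q_\omega(y)\mathbf 1$. For $g=(y,z)$ and $g'=(y',z')$ let
$$\Delta_\omega(g,g')=\min_i(z_i-z_i')+q_\omega(y)-q_\omega(y').$$
Thus $g'$ strictly dominates $g$ exactly when $\Delta_\omega(g,g')>0$.

**Definition 2.1.** Let $G\in\mathcal G$ and $\eta,r\ge0$.

- $E^\omega(G)$ consists of the $y$-components of the efficient points of $G$.
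- $WE^\omega_\eta(G)$ consists of the $y$-components of those $g\in G$ with $\Delta_\omega(g,g')\le\eta$ for all $g'\in G$. We put $WE^\omega=WE_0^\omega$.
- $I^\omega_{\eta,r}(G)$ consists of the $y$-components of those $g\in G$ with $\Delta_\omega(g,g')<-\eta$ for all $g'\in G$ such that $|y'-y|>r$.

For each $g\in G$ there is an efficient $g'\in G$ with $\Delta_\omega(g,g')\ge0$. To find one, minimize the sum of the perturbed objectives over the compact set of all $g'$ satisfying this inequality.

**Definition 2.2.** The *stability modulus* of $G\in\mathcal G$ is
$$\rho_\omega(G,\epsilon)=\sup\big\{\operatorname{ex}\big(WE^\omega_\epsilon(G'),E^\omega(G'')\big):\ G',G''\in\mathcal G,\ d_H(G',G)\le\epsilon,\ d_H(G'',G)\le\epsilon\big\}.$$

Since $E^\omega\subset WE^\omega\subset WE^\omega_\epsilon$, this modulus bounds the Hausdorff distance between the efficient or weakly efficient sets of any two problems within distance $\epsilon$ of $G$.

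Fix a closed ball $W\subset\mathbb R^{1+n}$ of positive radius. Let $\mathbb P$ be normalized Lebesgue outer measure on $W$, and let $W'$ be the closed $(2R+3)$-neighborhood of $W$. In Sections 3 and 4, constants $C$ depend only on $m,n,p,R,W$ and the Lipschitz constants in the hypotheses. We put
$$a=\min\{n,2p-2\},\qquad \gamma_0=a+2=\min\{n+2,2p\},$$
and, for small $\epsilon>0$,
$$\vartheta_s(\epsilon)=\big(\epsilon\log^2(1/\epsilon)\big)^{1/s},\qquad\vartheta_s(0)=0.$$

### 2.2. Semicontinuity and the gap condition

Following Hogan [8], a set-valued mapping $\Xi$ is *u.s.c.* at $\hat x$ if its graph is closed at $\hat x$. It is *l.s.c.* at $\hat x$ if, whenever $x_k\to\hat x$, each point of $\Xi(\hat x)$ is a limit of points of $\Xi(x_k)$. It is *continuous* if it has both properties. If $K$ is continuous and locally bounded at $\hat x$ and $f$ is continuous, then $d_H(G(x),G(\hat x))\to0$ as $x\to\hat x$.

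Assumption 3.1 of [12] is the following *gap condition* at $\hat x$. For every $r>0$ there is a vector $\alpha$ with positive entries such that, for $x$ near $\hat x$, each $y\in K(x)$ with $\operatorname{dist}(y,WE(x))\ge r$ satisfies $f(x,y')+\alpha\le f(x,y)$ for some $y'\in WE(x)$.

**Remark 1.** Under the continuity hypotheses above, the gap condition is necessary for $WE$ to be l.s.c. at $\hat x$. If it fails, there are $r>0$, $x_k\to\hat x$ and $y_k\in WE_{1/k}(G(x_k))$ with $\operatorname{dist}(y_k,WE(x_k))\ge r$. A cluster point of $(y_k)$ belongs to $WE(\hat x)$ and is not a limit of points of $WE(x_k)$.

## 3. Hölder stability of solution mappings for multiobjective programs

We begin with three lemmas. Choose $\lambda\ge2$ such that, for $\omega\in W'$, the value $\Delta_\omega(g,g')$ changes by at most $\lambda\epsilon$ when each argument moves by at most $\epsilon$ within $\{|y|\le R\}\times[-R,R]^p$.

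**Lemma 3.1.** *Let $G,G'\in\mathcal G$, $d_H(G,G')\le\epsilon$ and $\omega\in W'$. Then:*

(a) *each point of $WE^\omega_\eta(G')$ is within $\epsilon$ of a point of $WE^\omega_{\eta+\lambda\epsilon}(G)$;*

(b) *if $\eta\ge\lambda\epsilon$, each point of $I^\omega_{\eta,r}(G)$ is within $r+\epsilon$ of a point of $E^\omega(G')$.*

*Proof.* (a) Let $g'\in G'$ satisfy $\Delta_\omega(g',\cdot)\le\eta$ on $G'$, and take $g\in G$ within $\epsilon$ of $g'$. Every point of $G$ is within $\epsilon$ of a point of $G'$, so $\Delta_\omega(g,\cdot)\le\eta+\lambda\epsilon$ on $G$.

(b) Let $g=(y,z)$ be as in the definition of $I^\omega_{\eta,r}(G)$. Take $g'\in G'$ within $\epsilon$ of $g$, an efficient $g_1'\in G'$ with $\Delta_\omega(g',g_1')\ge0$, and $g_1\in G$ within $\epsilon$ of $g_1'$. Then $\Delta_\omega(g,g_1)\ge-\eta$, which forces $|y_1-y|\le r$. Hence $|y_1'-y|\le r+\epsilon$. □

For $\mathcal A\subset\mathcal G$, $0<\delta\le1$ and $\kappa\ge1$, define
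$$U(\mathcal A,\delta,\kappa)=\big\{(\omega,u)\in W'\times\mathbb R^n:\ |u-y|\le\kappa\delta\text{ for some }G\in\mathcal A,\ y\in WE^\omega_{\kappa\delta^2}(G)\big\}.$$

**Lemma 3.2.** *For every $G\in\mathcal G$, $\operatorname{meas}U(\{G\},\delta,\kappa)\le C_\kappa\,\delta^{n-a}$.*

*Proof.* The set is bounded, which settles the case $a=n$. Suppose $a=2p-2$.

For $r\in\mathbb R^p$ put $\varphi_r(g)=\max_i(z_i-r_i)$. Let $\mathcal R$ be a $\delta^2$-net of $[-2R,2R]^{p-1}\times\{0\}$ with at most $C\delta^{-a}$ points. Given $g=(y,z)\in G$, the vector $r^0=z-z_p\mathbf 1$ satisfies
$$\Delta_\omega(g,g')=\varphi_{r^0}(g)+q_\omega(y)-\varphi_{r^0}(g')-q_\omega(y').$$
So if $\Delta_\omega(g,\cdot)\le\kappa\delta^2$ on $G$, then for some $r\in\mathcal R$ the point $g$ minimizes $\varphi_r+q_\omega$ on $G$ up to $(\kappa+2)\delta^2$.

Let $U_r$ be the compact set of $(c,v,u)\in W'\times\mathbb R^n$ such that $u$ is within $\kappa\delta$ of the $y$-component of such an approximate minimizer. It suffices to show that $\operatorname{meas}U_r\le C_\kappa\delta^n$.

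Take $(c,v,u),(c,v',u')\in U_r$ with $u-v=u'-v'$, and let $y,y'$ come from the corresponding approximate minimizers. Adding the two minimality inequalities gives
$$\langle v-v',y-y'\rangle\le2(\kappa+2)\delta^2 .$$
Also $|(y-y')-(v-v')|\le2\kappa\delta$. Therefore
$$|v-v'|^2\le2(\kappa+2)\delta^2+2\kappa\delta|v-v'|,$$
so $|v-v'|\le C_\kappa\delta$. In the coordinates $(c,u-v,v)$, the first two entries stay bounded on $U_r$, and each section in $v$ has diameter at most $C_\kappa\delta$. Fubini's theorem gives the claim. □

The next lemma shows that approximate solutions are usually close to robust ones. We state it for a family of problems, since this is needed in Section 4.

**Lemma 3.3.** *Let $\mathcal A\subset\mathcal G$, $0<\delta\le1$ and $0<\eta\le\delta^2$. There is a compact set $Z\subset W$ with*
$$\operatorname{meas}Z\le C\eta\,\delta^{-n-2}\operatorname{meas}U(\mathcal A,\delta,2)$$
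*such that, for $\omega\in W\setminus Z$, each point of $\bigcup_{G\in\mathcal A}WE^\omega_\eta(G)$ is within $\delta$ of a point of $\bigcup_{G\in\mathcal A}I^\omega_{\eta,2\delta}(G)$.*

*Proof.* Tile $\mathbb R^n$ by closed cubes of diameter $\delta$. Keep the finitely many cubes $B$ that contain the $y$-component of a point of some $G\in\mathcal A$, and let $y_B$ be the center of $B$. Define
$$w_B(\omega)=\inf_{\substack{G\in\mathcal A\\ g\in G,\ y\in B}}\ \max_{g'\in G}\Delta_\omega(g,g'),\qquad 
s_B(\omega)=\inf_{\substack{G\in\mathcal A\\ g\in G,\ y\in B}}\ \sup_{\substack{g'\in G\\ |y'-y_B|\ge\delta}}\Delta_\omega(g,g'),$$
with $\sup\emptyset=-\infty$. Then $s_B\le w_B$, the function $w_B$ is Lipschitz, and $s_B$ is Lipschitz or identically $-\infty$. Put
$$Z_B=\{\omega\in W:\ s_B(\omega)\ge-\eta,\ w_B(\omega)\le\eta\},\qquad Z=\bigcup_BZ_B .$$

Let $\omega\in W\setminus Z$, and let $y\in B\cap WE^\omega_\eta(G)$ for some $G\in\mathcal A$. Then $w_B(\omega)\le\eta$, so $s_B(\omega)<-\eta$. Hence $B$ contains a point of $I^\omega_{\eta,2\delta}(G_1)$ for some $G_1\in\mathcal A$, and this point is within $\delta$ of $y$.

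It remains to estimate $\operatorname{meas}Z$. Let $\nu=(1,-2y_B)$. Replacing $\omega$ by $\omega+\tau\nu$ adds $\tau|y-y_B|^2$ to $q_\omega(y)$, up to a constant. Since $|y-y_B|\le\delta/2$ on $B$, for $\tau\ge0$ we have
$$s_B(\omega+\tau\nu)\le s_B(\omega)-\tfrac34\tau\delta^2,\qquad w_B(\omega+\tau\nu)\le w_B(\omega)+\tfrac14\tau\delta^2.\tag{2}$$

On $Z_B$ we have $|s_B|\le\eta$. By the first inequality in (2), each line with direction $\nu$ meets $Z_B$ in a set of $\tau$-length at most $3\eta\delta^{-2}$. By the second, a line that meets $Z_B$ contains a segment of $\tau$-length one in
$$Y_B=\{\omega\in W':w_B(\omega)<2\delta^2\}.$$
Integration over these lines yields
$$\operatorname{meas}Z_B\le3\eta\delta^{-2}\operatorname{meas}Y_B.$$
Finally, the sets $Y_B\times B$ lie in $U(\mathcal A,\delta,2)$ and overlap only in null sets. Thus
$$\sum_B\operatorname{meas}Y_B\le C\delta^{-n}\operatorname{meas}U(\mathcal A,\delta,2).\qquad\square$$

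**Theorem 3.4.** *For every $G\in\mathcal G$ and all $\epsilon,\delta\in(0,1]$,*
$$\mathbb P\{\rho_\omega(G,\epsilon)>\delta\}\le C\epsilon\,\delta^{-\gamma_0}.\tag{3}$$
*For almost every $\omega\in\mathbb R^{1+n}$, $\rho_\omega(G,\epsilon)=O(\vartheta_{\gamma_0}(\epsilon))$ as $\epsilon\downarrow0$.*

*Proof.* We prove (3) with $5\delta$ in place of $\delta$ on the left, which is enough. Put $\eta=(1+\lambda)\epsilon$. If $\eta>\delta^2$, the bound is trivial because $\gamma_0\ge2$. Otherwise Lemmas 3.2 and 3.3, with $\mathcal A=\{G\}$, give a set $Z$ of measure at most $C\epsilon\delta^{-a-2}$.

Let $\omega\in W\setminus Z$, and let $G',G''$ be within $\epsilon$ of $G$. By Lemma 3.1(a), a point of $WE^\omega_\epsilon(G')$ is within $\epsilon$ of a point of $WE^\omega_\eta(G)$. By Lemma 3.3, the latter is within $\delta$ of a point of $I^\omega_{\eta,2\delta}(G)$. By Lemma 3.1(b), that point is within $2\delta+\epsilon$ of $E^\omega(G'')$. Hence $\rho_\omega(G,\epsilon)\le3\delta+2\epsilon\le5\delta$.

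For the last assertion, take $\epsilon_j=2^{-j}$ and $\delta_j=(j^2\epsilon_j)^{1/\gamma_0}$ for large $j$. The bounds (3) are summable. Apply the Borel–Cantelli lemma, the monotonicity of $\rho_\omega(G,\cdot)$, and the fact that $W$ is arbitrary. □

For problem (1), let $\operatorname{dev}^\omega(x,\hat x)$ be the largest Hausdorff distance between one of $E^\omega(x),WE^\omega(x)$ and one of $E^\omega(\hat x),WE^\omega(\hat x)$.

**Corollary 3.5.** *Let $K$ be continuous and locally bounded at $\hat x$, and let $f$ be continuous. For almost every $\omega$,*
$$\operatorname{dev}^\omega(x,\hat x)=O\big(\vartheta_{\gamma_0}(d_H(G(x),G(\hat x)))\big)\qquad(x\to\hat x).$$
*For these $\omega$, both $E^\omega$ and $WE^\omega$ are l.s.c. at $\hat x$, and the perturbed problem satisfies the gap condition at $\hat x$.*

*Proof.* Choose $R$ so that $G(x)\in\mathcal G$ near $\hat x$, and apply Theorem 3.4 to $G(\hat x)$. This gives the estimate and the lower semicontinuity. The gap condition follows from Remark 1. □

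The exceptional set of $\omega$ depends on $\hat x$. We next fix $\omega$ and ask how many parameters are exceptional.

**Theorem 3.6.** *Let $G$ be locally Lipschitz on an open set $O\subset\mathbb R^m$, $m\ge1$. For almost every $\omega$ and every $\beta\in(0,1/\gamma_0)$, the set of $\hat x\in O$ at which*
$$\operatorname{dev}^\omega(x,\hat x)=O(|x-\hat x|^\beta)\qquad(x\to\hat x)$$
*fails has Hausdorff dimension at most $m-1+\beta\gamma_0$. In particular, $E^\omega$ and $WE^\omega$ are l.s.c. outside a set of dimension at most $m-1$.*

*Proof.* It suffices to work in the interior of a closed cube $Q\subset O$ on which $G$ is $\ell$-Lipschitz with values in $\mathcal G$. Put $\epsilon_j=2^{-j}$ and take an $\epsilon_j$-net of $Q$ with $O(\epsilon_j^{-m})$ points.

Call a net point $x'$ bad if $\rho_\omega(G(x'),2\ell\epsilon_j)>\epsilon_j^\beta$, enlarging this event to a measurable one of the same probability. By (3), for large $j$ the number $n_j$ of bad points has expectation $O(\epsilon_j^{1-m-\beta\gamma_0})$. So for each $s>m-1+\beta\gamma_0$, the sum $\sum_jn_j\epsilon_j^s$ is almost surely finite. The set of points lying within $\epsilon_j$ of a bad point for infinitely many $j$ then has $s$-dimensional Hausdorff measure zero.

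Let $\hat x$ lie outside this set. For large $j$ there is a good net point $x'$ within $\epsilon_j$ of $\hat x$. If $\epsilon_{j+1}<|x-\hat x|\le\epsilon_j$, both $G(x)$ and $G(\hat x)$ are within $2\ell\epsilon_j$ of $G(x')$. Thus $\operatorname{dev}^\omega(x,\hat x)\le\epsilon_j^\beta\le2^\beta|x-\hat x|^\beta$.

To finish, use rational $\beta$ and $s$, together with the fact that the exceptional sets increase with $\beta$. □

The first example below shows that the bound $m-1$ is attained. The second shows that the coefficient $c$ cannot be omitted.

**Example 1.** Let $K(x)=\{0,1\}$ and $f(x,y)=x_1y\,\mathbf 1$. For every $\omega$, the mapping $WE^\omega$ fails to be l.s.c. on the hyperplane $x_1=-c-v$.

**Example 2.** Let $m=1$, $K(x)=\{-1,0,1\}\times[-1,1]$ and
$$f(x,y)=(y_2,-y_2)+\big(\tfrac12y_1y_2+x(1-y_1^2)\big)\mathbf 1 .$$
Take $c=0$ and $|v|<1/4$. The common part $\frac12y_1y_2+x(1-y_1^2)+\langle v,y\rangle$ is $\frac34$-Lipschitz in $y_2$. So $y$ is weakly efficient exactly when $y_1$ minimizes the common part for the given $y_2$. Hence $(0,-2v_1)\in WE^\omega(0)$, whereas for $x>0$ no point of $WE^\omega(x)$ has $y_1=0$. Lower semicontinuity at $0$ fails for all these $v$.

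## 4. Hölder stability for semivectorial bilevel programs

Let $t$ range over a subset of a Euclidean space, and consider
$$\inf\{F(t,x,y):\ x\in X(t),\ y\in\psi(t,x)\}.\tag{4}$$
Here $X(t)\subset\mathbb R^m$ is nonempty and compact, and $\psi$ is $E^\omega$ or $WE^\omega$ for the lower-level problem with data $f(t,x,\cdot)$ and $K(t,x)$. The corresponding *inducible regions* are
$$\Gamma^\omega(t)=\{(x,y):x\in X(t),\ y\in E^\omega(t,x)\},$$
$$\bar\Gamma^\omega(t)=\{(x,y):x\in X(t),\ y\in WE^\omega(t,x)\}.$$

Fix $\hat t$. We assume that $|x|\le R$ and $G(t,x)\in\mathcal G$ for $x\in X(t)$ and all $t$ under consideration. Let $D(t)$ be the Hausdorff distance, in $\mathbb R^m\times(\mathcal G,d_H)$, between
$$\{(x,G(t,x)):x\in X(t)\}\quad\text{and}\quad\{(x,G(\hat t,x)):x\in X(\hat t)\}.$$
If $X$ and $G$ are Lipschitz, then $D(t)=O(|t-\hat t|)$. Let $\operatorname{Dev}^\omega(t)$ be the largest Hausdorff distance between one of $\Gamma^\omega(t),\bar\Gamma^\omega(t)$ and one of $\Gamma^\omega(\hat t),\bar\Gamma^\omega(\hat t)$.

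Put
$$d=\min\Big\{a+m,\ \frac{n+a}2\Big\},\qquad\gamma=m+2+d .$$
Distinguishing the cases $a=n$ and $a=2p-2$ gives
$$\gamma=\min\{m+n+2,\ m+p+1+n/2,\ 2m+2p\}.$$
For $m=0$ this is $\gamma_0$.

### 4.1. Inducible regions and value functions

**Theorem 4.1.** *Suppose that $G(\hat t,\cdot)$ is $\ell$-Lipschitz on $X(\hat t)$. For all $\epsilon,\delta\in(0,1]$,*
$$\mathbb P\Big\{\sup_{D(t)<\epsilon}\operatorname{Dev}^\omega(t)>\delta\Big\}\le C\epsilon\,\delta^{-\gamma}.$$
*For almost every $\omega$, $\operatorname{Dev}^\omega(t)=O(\vartheta_\gamma(D(t)))$ as $D(t)\to0$. Without the Lipschitz hypothesis, both assertions hold with $m+n+2$ in place of $\gamma$.*

*Proof.* Put $\eta=\lambda\epsilon$. As before, we may assume $\eta\le\delta^2$, and it suffices to bound the deviation by $5\delta$. Partition $X(\hat t)$ into at most $C\delta^{-m}$ sets $A$ of diameter at most $\delta$, and let $\mathcal A_A=\{G(\hat t,x):x\in A\}$.

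For $\delta\le r\le\sqrt\delta$, the set $A$ contains an $r^2$-net $\{x_j\}$ with at most $C(\delta/r^2)^m$ points. By Lemma 3.1(a),
$$U(\mathcal A_A,\delta,2)\subset\bigcup_jU(\{G(\hat t,x_j)\},r,2+\lambda\ell).$$
By Lemma 3.2, the right side has measure at most $C(\delta/r^2)^mr^{n-a}$. The choices $r=\delta$ and $r=\sqrt\delta$ give
$$\operatorname{meas}U(\mathcal A_A,\delta,2)\le C\min\{\delta^{n-a-m},\delta^{(n-a)/2}\}=C\delta^{n-d}.\tag{5}$$
Apply Lemma 3.3 to each $\mathcal A_A$. The union $Z$ of the exceptional sets has measure at most $C\epsilon\delta^{-m-2-d}=C\epsilon\delta^{-\gamma}$.

Let $\omega\in W\setminus Z$, let $D(t'),D(t'')<\epsilon$, and let $(x',y')\in\bar\Gamma^\omega(t')$. We move to $\Gamma^\omega(t'')$ in three steps.

- By the definition of $D$ and Lemma 3.1(a), there is a pair $(x,y)$ within $\epsilon$ of $(x',y')$ with $x\in X(\hat t)$ and $y\in WE^\omega_\eta(G(\hat t,x))$.
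- By Lemma 3.3 for the set $A$ containing $x$, there is a pair $(x_1,y_1)$ within $\delta$ of $(x,y)$ with $x_1\in A$ and $y_1\in I^\omega_{\eta,2\delta}(G(\hat t,x_1))$.
- By the definition of $D$ and Lemma 3.1(b), there is a point of $\Gamma^\omega(t'')$ within $2\delta+\epsilon$ of $(x_1,y_1)$.

Hence $\operatorname{ex}(\bar\Gamma^\omega(t'),\Gamma^\omega(t''))\le5\delta$. Taking $\{t',t''\}=\{t,\hat t\}$ in both orders proves the first assertion. The second follows from the Borel–Cantelli lemma as in Theorem 3.4.

Without the Lipschitz hypothesis, replace (5) by the trivial bound $C$. This amounts to taking $d=n$. □

In the rest of this section we assume:

**(H)** $X$ and $K$ are continuous and locally bounded, and $f$ is continuous.

Then $G$ is continuous for $d_H$, each $\bar\Gamma^\omega(t)$ is compact, and the boundedness assumption above holds near $\hat t$. Moreover, $D(t)\to0$ as $t\to\hat t$. Indeed, let $t_k\to\hat t$. Any sequence $x_k\in X(t_k)$ has a subsequence converging in $X(\hat t)$. Any sequence in $X(\hat t)$ has a convergent subsequence, whose limit is also a limit of points of $X(t_k)$. In both cases the continuity of $G$ applies.

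Let $\theta^\omega(t)$ and $\bar\theta^\omega(t)$ be the infima of $F(t,\cdot)$ over $\Gamma^\omega(t)$ and $\bar\Gamma^\omega(t)$, respectively.

**Theorem 4.2.** *Assume (H). There is a null set $\mathcal Z\subset\mathbb R^{1+n}$, independent of $F$, such that the following hold for $\omega\notin\mathcal Z$.*

(a) *For every continuous $F$, the functions $\theta^\omega$ and $\bar\theta^\omega$ are continuous at $\hat t$ and agree there.*

(b) *If $G(\hat t,\cdot)$ is Lipschitz on $X(\hat t)$, then, uniformly over all $1$-Lipschitz $F$,*
$$|\theta^\omega(t)-\theta^\omega(\hat t)|+|\bar\theta^\omega(t)-\bar\theta^\omega(\hat t)|=O\big(|t-\hat t|+\vartheta_\gamma(D(t))\big)\qquad(t\to\hat t).$$

*Proof.* Let $\mathcal Z$ be the null set of Theorem 4.1. Outside it, $\operatorname{Dev}^\omega(\hat t)=0$ and $\operatorname{Dev}^\omega(t)\to0$. Part (a) follows from the uniform continuity of $F$ on compact sets. In (b), each difference is at most $|t-\hat t|+\operatorname{Dev}^\omega(t)$. □

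### 4.2. The leader's solutions

Let $\bar\Omega^\omega(t)$ be the set of $x$-components of the minimizers of $F(t,\cdot)$ over $\bar\Gamma^\omega(t)$.

**Theorem 4.3.** *Assume (H), let $F$ be continuous, and let $\omega\notin\mathcal Z$. Then $\bar\Omega^\omega$ has nonempty values and is u.s.c. at $\hat t$. If $F$ is replaced by $F+\langle u,x\rangle$, then for almost every $u\in\mathbb R^m$ the mapping $\bar\Omega^\omega$ is also l.s.c. at $\hat t$.*

*Proof.* The values are nonempty by compactness. Let $t_k\to\hat t$, and let $(x_k,y_k)$ minimize $F(t_k,\cdot)$ over $\bar\Gamma^\omega(t_k)$. Every cluster point of this bounded sequence lies in $\bar\Gamma^\omega(\hat t)$, and by Theorem 4.2(a) it is a minimizer. This proves upper semicontinuity.

The concave function
$$u\mapsto\min\{F(\hat t,x,y)+\langle u,x\rangle:(x,y)\in\bar\Gamma^\omega(\hat t)\}$$
is differentiable almost everywhere, and every optimal $x$ is a supergradient of it. So $\bar\Omega^\omega(\hat t)$ is a singleton for almost every $u$. In that case the sequence $(x_k)$ converges to its only element. □

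**Remark 2.** Theorem 4.3 gives, for almost every perturbation, the lower semicontinuity of $\bar\Omega$ asked for in [12, Section 5]. The hypotheses of [12, Theorems 4.5 and 4.9] force $WE$ to be l.s.c. at $(\hat t,x)$ for every $x$. In Example 1 this fails for every $\omega$, yet Theorems 4.1–4.3 apply.

## 5. Optimality of the exponents

Let $m\ge0$, $n\ge1$ and $p\ge2$, and take $X=[0,1]^m$ and $K=[-1,1]^n$. Let $\mathcal Q$ be the set of $q\in C^2(K)$ with $|\nabla q|\le1$ and $\|\nabla^2q\|\le1$. We write $\Gamma^q$ and $\bar\Gamma^q$ for the inducible regions of the lower-level objective $f+q\mathbf 1$.

**Theorem 5.1.** *For every Borel probability measure on $\mathcal Q$ there is a continuous function $f:[0,1]\times X\times K\to\mathbb R^p$, Lipschitz in $(t,x)$ uniformly in $y$, such that for almost every $q$ and every $\beta>1/\gamma$,*
$$\limsup_{t\downarrow0}\ t^{-\beta}\operatorname{ex}\big(\Gamma^q(0),\bar\Gamma^q(t)\big)=\infty .$$

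After multiplying $f$ by a constant, the theorem applies to $q=q_\omega$ with $\omega$ uniform in any given ball $W$. Since $D(t)=O(t)$, the exponent in Theorem 4.1 is optimal. The case $m=0$ shows the same for Theorem 3.4 and Corollary 3.5. Taking $F$ to be the distance to a point of $\Gamma^q(0)$ shows that the uniform estimate in Theorem 4.2(b) has the optimal exponent too.

We construct a finite problem for each large integer $k$ and then combine these problems. Throughout, "large" depends only on $m,n,p$. Let $b=\min\{n-a,2m\}$, so that $d=a+b/2\ge1$. Put
$$L=16k,\qquad\delta=L^{-2k},\qquad h=\delta/k^3,\qquad N=k^{2kd},\qquad\epsilon=h^2\delta^m/N .$$
As $k\to\infty$,
$$2^k=\delta^{o(1)},\qquad h=\delta^{1+o(1)},\qquad\epsilon=\delta^{\gamma+o(1)}.\tag{6}$$
Call $\phi\in C^2([-2,2]^n)$ *admissible* if $|\nabla\phi|\le1/k$ and $\|\nabla^2\phi\|\le1/4$.

### 5.1. Convex functions with many separated minimizers

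Assign to each coordinate $i$ a set of *levels*:
$$J_i=\{1,\dots,2k\}\ \ (i\le a),\qquad J_i=\{k+1,\dots,2k\}\ \ (a<i\le a+b),\qquad J_i=\emptyset\ \ (i>a+b).$$
A *word* $w$ specifies an amplitude $\alpha_{ij}\in\{1,\dots,k\}$ and a phase $\chi_{ij}\in\{0,\pi/2\}$ for each $i$ and each $j\in J_i$. There are $N$ choices of amplitudes. Define
$$H_w(u)=\frac{|u|^2}2+\frac1{8k^2}\sum_i\sum_{j\in J_i}\alpha_{ij}L^{-2j}\sin(L^ju_i+\chi_{ij}).$$

The double sum, with its factor, has Hessian of norm at most $1/4$. So for admissible $\phi$,
$$\tfrac12I\preceq\nabla^2(H_w+\phi)\preceq\tfrac32I.\tag{7}$$
The terms of level at least $j$ contribute at most $L^{-j}/(4k)$ to each partial derivative. In particular $|\nabla(H_w+\phi)(0)|=O(1/k)$. For large $k$, the minimizer $u_w$ of $H_w+\phi$ therefore satisfies $|u_w|\le1/2$. The same statements hold if some terms of the sum are deleted.

**Lemma 5.2.** *For large $k$ and every admissible $\phi$, there are $N$ words whose minimizers are at mutual distance at least $kh/48$.*

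*Proof.* For each choice of amplitudes we select the phases level by level. Let $u^{j-1}$ be the minimizer when only the levels below $j$ are kept. Choose $\chi_{ij}$ so that
$$|\cos(L^ju^{j-1}_i+\chi_{ij})|\ge1/\sqrt2,$$
taking $\chi_{ij}=0$ when both choices work. The phases of level $j$ then depend only on the amplitudes of lower levels. By (7),
$$|u_w-u^{j-1}|\le\sqrt n\,L^{-j}/(2k)\le L^{-j}/5 .$$
Thus $|\cos(L^j(u_w)_i+\chi_{ij})|\ge1/2$.

Let $w\ne w'$ be two of the resulting words. Suppose that their amplitudes first differ at level $j$, and that they differ there in coordinate $i$. Their phases agree through level $j$. Hence
$$|\partial_iH_{w'}(u_w)-\partial_iH_w(u_w)|\ge\frac{L^{-j}}{16k^2}-\frac{L^{-j-1}}{2k}=\frac{L^{-j}}{32k^2}\ge\frac\delta{32k^2}.$$
The left side equals $|\partial_i(H_{w'}+\phi)(u_w)|$, which is at most $\frac32|u_w-u_{w'}|$ by (7). □

We now make the word depend on $m+p-1$ real parameters in a Lipschitz way. Split the coordinates $1,\dots,a$ into at most $p-1$ groups of size one or two. Split $a+1,\dots,a+b$ into at most $m$ such groups.

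At each level, a group has at most $4k^2$ choices of amplitudes and phases. Number them by digits $\iota_j\in\{0,\dots,4k^2-1\}$, and give the group the *code* $\sum_j\iota_jL^{-2j}$. Codes of the first kind lie in $[0,1]$, and codes of the second kind lie in $[0,\delta/32]$.

Two codes whose digits first differ at level $j$ are at least $L^{-2j}/2\ge\delta^2/2$ apart. The corresponding parts of $H_w$ differ by at most $L^{-2j}/k$, uniformly in $u$. So each group's part is a $(2/k)$-Lipschitz function of its code. For groups of the second kind, extend this function to $\mathbb R$ by linear interpolation, keeping it constant beyond the extreme codes.

Let $\Sigma\subset[0,1]^{p-1}$ be the finite set of vectors of codes of the first kind, padded with zeros, and let $S=[0,\delta/32]^m$. Summing the parts and adding $|u|^2/2$, we obtain a function $H(s,\sigma,u)$, with $s\in\mathbb R^m$ and $\sigma\in\Sigma$, that has the following properties.

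- **(P1)** $H$ is $(2/k)$-Lipschitz in $(s,\sigma)$ for the $\ell^1$ norm.
- **(P2)** Each $H(s,\sigma,\cdot)+\phi$ with $\phi$ admissible satisfies (7).
- **(P3)** Each $H_w$ equals $H(s,\sigma,\cdot)$ for some $(s,\sigma)\in S\times\Sigma$.
- **(P4)** $H$ is unchanged when $s$ is replaced by its projection onto $S$.

### 5.2. Random near ties

Divide $X$ into $\delta^{-m}$ cubes of side $\delta$. Let $A$ range over the concentric closed cubes of side $\delta/2$, with centers $x_A$. If $m=0$, there is one such set. Put $\Lambda=h\mathbb Z^n\cap[-1,1]^n$ and $M=3n+6$.

For each $A$ and each $u\in\Lambda$, choose independent random variables $\xi_{A,u}$, uniform on $[0,M]$, and $\zeta_{A,u}$, uniform on $\{0,1\}$. For $\tau\ge0$, $x\in A$, $\sigma\in\Sigma$ and $u\in\Lambda$, set
$$\Phi(\tau,x,\sigma,u)=H(x-x_A,\sigma,u)+h^2\xi_{A,u}+\min\{\tau,h^2\}\,\zeta_{A,u}.$$

For large $k$ we have $|\Phi|\le n$. Different cubes $A$ are at least $\delta/2$ apart, while changing the cube changes $\Phi$ by $O(\delta)$, by (P1) and (P4). So $\Phi$ is Lipschitz in $(\tau,x)$ with a constant depending only on $m$ and $n$. By McShane's theorem [14] and truncation, we extend it to all $x\in X$, keeping this constant and the bound $|\Phi|\le n$.

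Say that $\phi$ *has a near tie* if there are $A$ and $z\in\Lambda$ with the following two properties.

**(T1)** For some $(s,\sigma)\in S\times\Sigma$ and all $u\in\Lambda\setminus\{z\}$,
$$\Phi(0,x_A+s,\sigma,z)+\phi(z)+\epsilon\le\Phi(0,x_A+s,\sigma,u)+\phi(u).$$

**(T2)** For every $(x,\sigma)\in A\times\Sigma$ there is $u\in\Lambda$ with
$$\Phi(3\epsilon,x,\sigma,u)+\phi(u)+\epsilon\le\Phi(3\epsilon,x,\sigma,z)+\phi(z).$$

This is a closed condition on $(\phi,\xi,\zeta)$.

**Lemma 5.3.** *There is $c_1=c_1(n)>0$ such that, for large $k$, every admissible $\phi$ has a near tie with probability at least $c_1$.*

*Proof.* Write $\Psi_{s,\sigma}=H(s,\sigma,\cdot)+\phi$. Fix a cube $A$ and one of the $N$ words $w$ of Lemma 5.2. Let $z\in\Lambda$ be nearest to $u_w$. Put
$$\varrho=4(\sqrt n+1)(M+1),\qquad\mathcal N=\{u\in\Lambda:0<|u-z|\le\varrho h\},$$
$$T=\max_{(s,\sigma)\in S\times\Sigma}\Big[\min_{u\in\mathcal N}\big(\Psi_{s,\sigma}(u)+h^2\xi_{A,u}\big)-\Psi_{s,\sigma}(z)\Big].$$
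The number $T$ does not depend on $\xi_{A,z}$. Let $\mathcal E_{A,w}$ be the event that
$$\xi_{A,u}\in[M/3,2M/3]\ \text{ and }\ \zeta_{A,u}=0\quad(u\in\mathcal N),\tag{8}$$
$$\zeta_{A,z}=1,\qquad T-2\epsilon\le h^2\xi_{A,z}\le T-\epsilon.\tag{9}$$

*The probability of $\mathcal E_{A,w}$.* Assume (8). Choose $(s,\sigma)$ corresponding to $w$ by (P3). By (7), $\Psi_{s,\sigma}(z)$ exceeds the minimum of $\Psi_{s,\sigma}$ by at most $nh^2$. Hence
$$T\ge(M/3-n)h^2=2h^2.$$
On the other hand, for every $(s,\sigma)$, (P2) shows that one of the two points $z\pm he_1\in\mathcal N$ has value at most $\Psi_{s,\sigma}(z)+h^2$. Hence
$$T\le(2M/3+1)h^2\le Mh^2 .$$
Since $\epsilon\le h^2$, the interval in (9) lies in $[0,Mh^2]$. The cardinality of $\mathcal N$ is bounded in terms of $n$. So, for some $c_0=c_0(n)>0$,
$$\Pr(\mathcal E_{A,w})\ge\tfrac12\,6^{-\#\mathcal N}\frac{\epsilon}{Mh^2}\ge c_0\frac{\delta^m}N .$$

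The event $\mathcal E_{A,w}$ involves only the variables indexed by $A$ and by lattice points within $(\varrho+\sqrt n)h$ of $u_w$. By Lemma 5.2, these $\delta^{-m}N$ events are independent for large $k$. At least one of them occurs with probability at least $c_1=1-e^{-c_0}$.

*The event $\mathcal E_{A,w}$ implies (T1).* Take $(s,\sigma)$ attaining $T$, and write $\Psi=\Psi_{s,\sigma}$. For $u\in\mathcal N$, the required inequality follows from the upper bound in (9). In particular $\Psi(z\pm he_i)\ge\Psi(z)-Mh^2$ for every $i$. By (P2), this gives $|\partial_i\Psi(z)|\le(M+1)h$. For $|u-z|>\varrho h$ we obtain
$$\Psi(u)-\Psi(z)\ge|u-z|\Big(\frac{|u-z|}4-\sqrt n(M+1)h\Big)\ge(M+1)h^2.$$
Since $0\le\xi\le M$ and $\epsilon\le h^2$, the inequality in (T1) holds for these $u$ too.

*The event $\mathcal E_{A,w}$ implies (T2).* By (P4), the definition of $T$ and (9), for every $x\in A$ and $\sigma\in\Sigma$ some $u\in\mathcal N$ satisfies
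$$\Phi(0,x,\sigma,u)+\phi(u)\le\Phi(0,x,\sigma,z)+\phi(z)+2\epsilon.$$
For large $k$ we have $3\epsilon\le h^2$. Passing from $\tau=0$ to $\tau=3\epsilon$ leaves the left side unchanged and adds $3\epsilon$ to the right side. □

### 5.3. Proof of Theorem 5.1

Carry out the construction independently for all $k\ge k_0$, with $k_0$ large. We indicate the dependence on $k$ by a subscript where needed.

*Step 1: choice of the random variables.* For $q\in\mathcal Q$, the function
$$\phi_k(u)=2^kq(2^{-k}e_1+4^{-k}u)$$
is admissible. By Lemma 5.3 and the second Borel–Cantelli lemma, for each fixed $q$ it almost surely has a near tie for infinitely many $k$. This event is jointly Borel in $q$ and the random variables. By Fubini's theorem we can fix values of the variables for which it holds for almost every $q$.

*Step 2: definition of $f$ on a countable set.* Choose distinct vectors $o_k(\sigma)\in\mathbb R^n$, $\sigma\in\Sigma_k$, of norm at most $\epsilon_k/(10p)$. Put
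$$y_k(\sigma,u)=2^{-k}e_1+4^{-k}(u+o_k(\sigma)),\qquad \sigma\in\Sigma_k,\ u\in\Lambda_k.$$
These points are distinct and form a finite set $K_k$ within distance $2^{-k}/8$ of $2^{-k}e_1$. The set $K_*=\{0\}\cup\bigcup_kK_k$ is compact.

Let $\Pi(\sigma)=(\sigma_1,\dots,\sigma_{p-1},-\sum_l\sigma_l)$. Since its entries sum to zero,
$$\max_i\big(\Pi_i(\sigma')-\Pi_i(\sigma)\big)\ge\frac{|\sigma'-\sigma|_1}{2p}.\tag{10}$$
Define $f(t,x,0)=0$ and
$$f(t,x,y_k(\sigma,u))=2^{-k}\Big[10(n+p)(1,-1,0,\dots,0)+\Pi(\sigma)+\Phi_k(2^kt,x,\sigma,u)\mathbf 1\Big].$$
This function is continuous on $[0,1]\times X\times K_*$ and Lipschitz in $(t,x)$ uniformly in $y$.

Let $y\in K_k$, and let $y'=0$ or $y'\in K_{k'}$ with $k'>k$. The first term in the bracket contributes at least $5(n+p)2^{-k}$ to $f_1(t,x,y)-f_1(t,x,y')$, and the opposite amount to the difference of $f_2$. All other terms, including $q$, contribute at most $(2n+2p+2)2^{-k}$ in absolute value. So the perturbed objective vectors of $y$ and $y'$ are incomparable. Dominance can occur only within a single $K_k$.

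*Step 3: an efficient point disappears.* Suppose that $\phi_k$ has a near tie, and take $A,z,s,\sigma$ as in (T1). Put $x=x_A+s$ and $y=y_k(\sigma,z)$.

Consider another point $y'=y_k(\sigma',u)$. By (10), (P1), (T1) and the bound on $o_k$,
$$2^k\max_i\big[f_i(0,x,y')+q(y')-f_i(0,x,y)-q(y)\big]\ge\Big(\frac1{2p}-\frac2k\Big)|\sigma'-\sigma|_1+\epsilon\,1_{\{u\ne z\}}-\frac\epsilon{5p}.$$
For $k\ge8p$ the right side is positive. This is clear if $u\ne z$. If $u=z$, it follows from $|\sigma'-\sigma|_1\ge\delta^2/2\ge\epsilon$. Thus $(x,y)\in\Gamma^q(0)$.

Now put $t_k=3\cdot2^{-k}\epsilon_k$. By (T2), for every $x'\in A$ and $\sigma'\in\Sigma_k$, the point $y_k(\sigma',z)$ is strictly dominated at $(t_k,x')$ by some $y_k(\sigma',u)$. All points of $K_*$ not of the form $y_k(\sigma',z)$ are at distance at least $4^{-k}h/2$ from $y$. All points of $X\setminus A$ are at distance at least $\delta/8$ from $x$. Therefore, by (6),
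$$\operatorname{dist}\big((x,y),\bar\Gamma^q(t_k)\big)\ge4^{-k}h/2=t_k^{1/\gamma+o(1)}.$$
By Step 1, this proves the theorem with $K_*$ in place of $K$.

*Step 4: extension to the cube.* Let $\mu$ be a continuous, concave, nondecreasing modulus of continuity of $f$ in $y$, uniform in $(t,x)$. For $y\in K$ put $r(y)=\operatorname{dist}(y,K_*)$ and
$$\tilde f_i(t,x,y)=\min_{y'\in K_*}\big[f_i(t,x,y')+\mu(|y-y'|)\big]+\mu(r(y))+2r(y).$$
Then $\tilde f$ is a continuous extension of $f$ with the same Lipschitz constant in $(t,x)$. If $y_0\in K_*$ is nearest to $y$, the subadditivity of $\mu$ gives
$$\tilde f_i(t,x,y)\ge f_i(t,x,y_0)+2r(y).$$
Since $q$ is $1$-Lipschitz, every $y\notin K_*$ is strictly dominated by $y_0$. So the extension changes neither $\Gamma^q$ nor $\bar\Gamma^q$. □

## 6. Conclusions

For continuous objectives on compact sets, almost every Tikhonov perturbation turns the conditional lower semicontinuity of [12] into a Hölder estimate for the entire solution set. With at least two objectives, the critical exponent is $1/\min\{n+2,2p\}$ at the lower level. It is $1/\gamma$ for the inducible region when the data are Lipschitz in the leader's variable.

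Our lower bound uses objectives that are only continuous in $y$, together with one perturbation common to all objectives. We have not determined the best exponents for smooth objectives, for independent perturbations of the objectives, or for the value function of a single fixed leader. The optimal logarithmic factor also remains open.
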